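# An Exact Threshold for the Scalable Internal Stabilization of Identical Diffusively Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical unstable agents cannot be internally stabilized by relative measurements alone, so some of them, the anchors, must also measure their own outputs. We determine which placements of anchors permit internal stability with a closed-loop $H_\infty$ gain independent of the network. The graphs have bounded degrees. The agents are linear time-invariant (LTI), strictly proper, and either SISO with a coprime factorization or real rational up to a common delay. We prove that local LTI controllers, allowed to differ between agents and to be asymmetric, attain such a gain if and only if $h>\beta^2$. Here $h$ is the exponential rate at which sets of agents expand before they meet an anchor, and $\beta$ depends only on the agent. For rational agents with delay, $\beta$ is an explicit function of the unstable poles, the delay, and the blocking zeros. For those agents the same threshold holds under symmetric coupling if they are SISO with a single, simple, unstable pole. It holds for nonlinear time-varying controllers if the delay is positive and there are no blocking zeros in the open right half-plane.

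*Keywords:* Multi-agent systems, internal stability, scalability, fundamental limitations.

## 1. Introduction

In many multi-agent systems an agent senses only the differences between its own output and those of its neighbors. Control laws built from such measurements are called *diffusive*. Barkai et al. (2022) proved that they cannot internally stabilize identical agents with an unstable pole, and gave a directional version of this obstruction for heterogeneous agents. They concluded that the uniformity of the system has to be broken, by a leader or by non-relative feedback.

This leaves open how much of the uniformity has to be broken, and where. Call an agent an *anchor* if it also measures its own output. In a fixed connected network one anchor is enough, because every other agent can follow a neighbor that is closer to it. The closed-loop gain may then grow exponentially with the distance from the anchor, so that a large network is stable only nominally. We therefore ask when internal stability can be attained with a gain that does not depend on the network.

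Two lines of work bear on this question. The first studies consensus of unstable agents under a controller common to all of them. Its conditions compare a Laplacian eigenratio with the product of the unstable poles (You and Xie, 2011) or with an optimal gain margin (Qi et al., 2017, 2021). The second establishes obstructions to scaling. Examples are string instability (Middleton and Braslavsky, 2010; Farnam and Sarlette, 2018), loss of coherence (Bamieh et al., 2012), and loss of stability under fixed gains (Tegling et al., 2023). We are not aware of an earlier exact threshold for nearest-neighbor relative feedback that covers all local LTI controllers and all graphs of bounded degree.

### 1.1. Motivating example

Place agents $P_0(s)=\mathrm e^{-\tau s}/(s-\alpha)$, with $\alpha,\tau>0$, on a complete $q$-ary tree, $q\ge2$, whose leaves are the anchors. Apply the same disturbance pulse to all agents within distance $r$ of the root. Its total energy is of order $q^r$. The root sees no relative error for about $r\tau$ time units, during which its output accumulates energy of order $\mathrm e^{2\alpha\tau r}$. Hence the gain cannot be bounded independently of the depth if $q<\mathrm e^{2\alpha\tau}$.

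Conversely, let each agent follow the average of its children through a loop with complementary sensitivity $F$. Disturbances are then multiplied by at most $\|F\|_\infty/\sqrt q$ per level, and $\|F\|_\infty$ can be brought arbitrarily close to $\mathrm e^{\alpha\tau}$. So $q>\mathrm e^{2\alpha\tau}$ suffices.

This argument uses both the regularity of the tree and the simplicity of the agent. A general graph has no levels. Also, for $P_0(s)=\mathrm e^{-\tau s}/(s-\alpha)^k$ the least attainable $\|F\|_\infty$ tends to infinity with $k$. We shall see that a threshold exists on every family of graphs of bounded degree, and that for these agents it is independent of $k$.

### 1.2. Contribution

We associate an expansion rate $h$ with a family of anchored graphs of bounded degree, and an instability index $\beta$ with an agent. The main result is that diffusive LTI controllers can stabilize the family with a uniform gain if and only if $h>\beta^2$. It applies to identical, unstable, strictly proper agents that are SISO with a coprime factorization, or MIMO and rational up to a common delay. The controllers may depend on the graph and need not be symmetric. They exchange no messages.

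Necessity follows from a network version of the classical bound that unstable poles, zeros, and delays impose on the complementary sensitivity. Sufficiency has two ingredients. One is a combinatorial result, by which an expanding graph contains a forest with almost the same growth rate. The other is a design in which most agents act as relays, passing signals through their own dynamics.

We also give conditions under which the threshold is unchanged if the coupling must be symmetric, or if the controllers may be nonlinear and time varying.

Section 2 formulates the problem. Section 3 states and proves the main result and discusses symmetric coupling. Section 4 treats rational agents with delay, and Section 5 concludes. Two appendices contain the constructions of the forest and of the symmetric controllers.

#### Notation

The open and closed right half-planes are $\mathbb C_0$ and $\bar{\mathbb C}_0$. Transfer functions are real on the real axis and have entries in the quotient field of $H_\infty$. Such a function is *stable* if it belongs to $H_\infty$, *proper* if it is bounded in some right half-plane, and *strictly proper* if it tends to zero uniformly as $\operatorname{Re}s\to\infty$. Divisibility is understood in $H_\infty$, entrywise for matrices. The spectral norm is $\|\cdot\|$, the transpose without conjugation is $A^\top$, and $e_k$ is the $k$th standard basis vector.

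For a set $\mathcal S$ of vertices, $\mathbb 1_{\mathcal S}$ is its indicator vector and $B_r(\mathcal S)$ is the set of vertices within graph distance $r$ of it. In a rooted forest, *generation $j$* of a vertex $v$ consists of its descendants at distance $j$, so that generation $0$ is $\{v\}$. We set $\inf\emptyset=\infty$.

## 2. Problem formulation

A *network* is a finite simple undirected graph on $\nu$ vertices, together with a set $\mathcal A$ of anchors. Every vertex carries a copy of an agent $P_0$ with $m$ inputs and $p$ outputs, so that

$$
y=P(u+d_u)+d_y,\qquad P=I_\nu\otimes P_0,
$$

where $d_u$ and $d_y$ are disturbances. A controller $K:y\mapsto u$ is *diffusive* if

$$
u_i=\sum_{j\sim i}K_{ij}(y_j-y_i)+K_{\mathrm a,i}\,y_i,\qquad K_{\mathrm a,i}=0\ \text{ for } i\notin\mathcal A, \tag{1}
$$

with proper LTI $K_{ij}$ and $K_{\mathrm a,i}$. It is *symmetric* if $K_{ij}=K_{ji}$. Without anchors, symmetric controllers are the edge controllers of Barkai et al. (2022), and general ones correspond to their asymmetric coupling.

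As in that paper, internal stability means the stability of the map $(d_y,d_u)\mapsto(y,u)$,

$$
T_4=\begin{bmatrix}I\\K\end{bmatrix}(I-PK)^{-1}\begin{bmatrix}I&P\end{bmatrix}=:\begin{bmatrix}S&T_{\mathrm d}\\T_{\mathrm c}&T\end{bmatrix}.
$$

A family of networks is *uniformly stabilizable* if there is $\Gamma<\infty$ such that each of its members has a diffusive internally stabilizing controller with $\|T_4\|_\infty\le\Gamma$. Our question is which families have this property. We assume that

- **A1:** all vertex degrees in the family are at most $\Delta<\infty$;
- **A2:** $P_0$ is unstable and strictly proper, and $P_0=NM^{-1}$ with $XM+YN=I$ for some stable $M,N,X,Y$;
- **A3:** there are a stable row $c_{\mathrm o}$ and a stable column $c_{\mathrm i}$ such that the scalar $g:=c_{\mathrm o}Nc_{\mathrm i}$ divides $N$.

Assumption A3 holds for every SISO agent, with $g=N$. It also holds for real-rational agents with a delay common to all channels, by the Smith form over the ring of stable rational functions (Vidyasagar, 1985).

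The answer involves one number describing the graphs and one describing the agent. For the graphs, let

$$
h_r:=\inf\left\{\frac{|B_r(\mathcal S)|}{|\mathcal S|}\ :\ \mathcal S\ne\emptyset,\ \operatorname{dist}(\mathcal S,\mathcal A)\ge r\right\},
$$

where the infimum ranges over all networks in the family. If $\operatorname{dist}(\mathcal S,\mathcal A)\ge r+r'$, then $\operatorname{dist}(B_r(\mathcal S),\mathcal A)\ge r'$. Thus $h_{r+r'}\ge h_rh_{r'}$, and Fekete's lemma defines the *expansion rate*

$$
h:=\lim_{r\to\infty}h_r^{1/r}=\sup_{r\ge1}h_r^{1/r}\in[1,\infty].
$$

For the agent, write $F\equiv F'$ if $(F-F')M^{-1}$ is stable. This relation is preserved by addition and by left multiplication by stable matrices. Let

$$
\mathbb F_n:=\{F\in g^nH_\infty^{m\times m}:F\equiv I\},\qquad \gamma_n:=\inf_{F\in\mathbb F_n}\|F\|_\infty .
$$

The sets $\mathbb F_n$ are convex, satisfy $\mathbb F_n\mathbb F_k\subset\mathbb F_{n+k}$, and are nonempty because

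$$
J:=YN=I-XM\in\mathbb F_1 .
$$

Moreover, $\gamma_n\ge1$. Otherwise some $I-F$ would be stably invertible, making $M^{-1}$ and $P_0$ stable. We may thus define the *instability index*

$$
\beta:=\lim_{n\to\infty}\gamma_n^{1/n}=\inf_{n\ge1}\gamma_n^{1/n}\in[1,\gamma_1].
$$

**Remark 1.** For a SISO agent, $\mathbb F_1$ is the set of complementary sensitivities of a single stabilized loop, so $\gamma_1$ is a standard $H_\infty$ optimum. The index $\beta$ can be much smaller. It is computed in Section 4 for rational agents with delay.

## 3. The main result

The proof of the following theorem is given in §3.1 and §3.2.

**Theorem 3.1.** *Under A1–A3, the family is uniformly stabilizable if and only if*

$$
h>\beta^2 .
$$

*In that case the local controllers can be chosen from a finite list common to all networks in the family.*

Several consequences depend only on the graphs.

**Corollary 3.2.** *Let A1–A3 hold.*

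1. *In a uniformly stabilizable family, $|\mathcal A|/\nu$ is bounded away from zero.*
2. *Suppose that balls of radius $r$ have $\mathrm e^{o(r)}$ vertices uniformly over the family, as in lattices of a fixed dimension. Then the family is uniformly stabilizable if and only if the distances from the vertices to $\mathcal A$ are uniformly bounded.*
3. *If relative measurements are available between all agents within a fixed distance $k$, then the family is uniformly stabilizable if and only if $h^k>\beta^2$.*

*Proof.* For the first item, take $r$ with $h_r>1$. At most $\nu/h_r$ vertices are at distance $r$ or more from $\mathcal A$, and at most $(\Delta+1)^r|\mathcal A|$ are closer. For the second, $h=\infty$ if the distances are bounded, and otherwise singletons give $h=1$. For the third, the counterpart of $h_r$ for the enlarged graphs lies between $h_{k(r-1)+1}$ and $h_{kr}$. ∎

### 3.1. Proof of Theorem 3.1: necessity

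Boldface denotes aggregate matrices, for example $\mathbf M=I_\nu\otimes M$. The main step is a bound valid for each individual network.

**Proposition 3.3.** *Let A2 and A3 hold, let $K$ be diffusive and internally stabilizing, and set $\Phi:=-\mathbf M^{-1}T\mathbf M$. Then $\Phi$ is stable and $\|\Phi\|_\infty\le C(1+\|T_4\|_\infty)$, with $C$ independent of the network and of $K$. Whenever $\operatorname{dist}(\mathcal S,\mathcal A)\ge r$,*

$$
\sum_{i\in B_r(\mathcal S)}\beta^{\,2(r+1-\operatorname{dist}(i,\mathcal S))}\le\|\Phi\|_\infty^2\,|B_r(\mathcal S)| . \tag{2}
$$

For SISO agents $\Phi=-T$. The case $r=0$ then reads $\|T\|_\infty\ge\beta$, which for the agents of Section 4 is the classical single-loop bound (Skogestad and Postlethwaite, 2005, Ch. 5).

*Proof.* Since $\mathbf M^{-1}=\mathbf X+\mathbf YP$,

$$
\Phi=-\bigl(\mathbf XT_{\mathrm c}+\mathbf Y(S-I)\bigr)\mathbf N,\qquad I-\Phi=\bigl(\mathbf X(I+T)+\mathbf YT_{\mathrm d}\bigr)\mathbf M. \tag{3}
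$$

The first identity gives the norm bound and shows that $g$ divides $\Phi$. Put

$$
G:=(I-\Phi)^{-1}-I=-\mathbf M^{-1}K\mathbf N,\qquad\delta:=\det(I-\Phi).
$$

By (1), $G_{ij}=0$ unless $j=i$ or $j\sim i$, and $\sum_jG_{ij}=0$ for $i\notin\mathcal A$. Although $G$ may be unstable, both $\delta G=\operatorname{adj}(I-\Phi)\Phi$ and $1-\delta$ are stable and divisible by $g$.

Write $B_j=B_j(\mathcal S)$ and $F_i:=\sum_{j\in B_r}\Phi_{ij}$. The second identity in (3) gives $F_i\equiv I$ for $i\in B_r$. We claim that $g^{k+1}$ divides $F_i$ for $i\in B_{r-k}$ and $0\le k\le r$. This is known for $k=0$. If $k\ge1$, then $i$ is not an anchor and all its neighbors lie in $B_{r-k+1}\subset B_r$. The identity $\Phi=G-G\Phi$ therefore gives $F_i=-\sum_jG_{ij}F_j$, whence

$$
F_i=(1-\delta)F_i-\sum_j\delta G_{ij}F_j .
$$

By induction, $g^k$ divides every $F_j$ occurring on the right, including $F_i$. This proves the claim. Thus

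$$
F_i\in\mathbb F_{n_i},\qquad n_i:=r+1-\operatorname{dist}(i,\mathcal S),\qquad i\in B_r .
$$

Let $\kappa:=\|\Phi\|_\infty^2|B_r|$. For every $s\in\mathbb C_0$ and every vector $\xi$ we have $\sum_{i\in B_r}\|F_i(s)\xi\|^2\le\kappa\|\xi\|^2$. Iteration gives

$$
\sum_{i_1,\dots,i_k\in B_r}\|F_{i_1}(s)\cdots F_{i_k}(s)\xi\|^2\le\kappa^k\|\xi\|^2 .
$$

Let $c_n$ be the number of tuples with $n_{i_1}+\dots+n_{i_k}=n$. If $c_n>0$, the average of the corresponding products belongs to $\mathbb F_n$, and by the Cauchy–Schwarz inequality its squared norm is at most $\kappa^k/c_n$. Since $\gamma_n\ge\beta^n$, we obtain $c_n\beta^{2n}\le\kappa^k$. At most $kr+1$ values of $n$ occur, so

$$
\Bigl(\sum_{i\in B_r}\beta^{2n_i}\Bigr)^k=\sum_nc_n\beta^{2n}\le(kr+1)\kappa^k .
$$

Taking $k$th roots and letting $k\to\infty$ proves (2). ∎

The next lemma yields the strict inequality in the theorem.

**Lemma 3.4.** *Let $b\ge1$ and $\theta>0$. Suppose that, throughout the family,*

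$$
|B_r(\mathcal S)|\ge\theta\sum_{k=1}^rb^k|B_{r-k}(\mathcal S)|\quad\text{whenever }1\le r\le\operatorname{dist}(\mathcal S,\mathcal A).
$$

*Then $h\ge(1+\theta)b$.*

*Proof.* The numbers $a_j=b^{-j}|B_j(\mathcal S)|$ satisfy $a_j\ge\theta\sum_{i<j}a_i$ for $1\le j\le r$. Their partial sums thus grow by a factor of at least $1+\theta$ per step, and $a_r\ge\theta(1+\theta)^{r-1}a_0$. ∎

Now let the family be uniformly stabilizable with gain $\Gamma$.

Suppose first that $b:=\beta^2>1$, and let $\varphi>b$ be a common upper bound on $\|\Phi\|_\infty^2$. Substituting $b^{j+1}=b+(b-1)\sum_{k=1}^jb^k$ into (2) gives the hypothesis of Lemma 3.4 with $\theta=(b-1)/(\varphi-b)$. Hence $h>\beta^2$.

If $\beta=1$, we must exclude $h=1$. In that case $h_1=1$, so there is a sequence of networks and anchor-free sets $\mathcal S$ with $|B_1(\mathcal S)\setminus\mathcal S|/|\mathcal S|\to0$. Put $x=\mathbb 1_{\mathcal S}/\sqrt{|\mathcal S|}$.

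By strict properness, $\|P_0(s)\|\le1/(2\Gamma)$ in some half-plane. There $S=I+PT_{\mathrm c}$ has an inverse of norm at most $2$, and $K=T_{\mathrm c}S^{-1}$ has norm at most $2\Gamma$. By (1), the nonzero block rows of $K(x\otimes I_p)$ belong to $B_1(\mathcal S)\setminus\mathcal S$ and its neighbors. Each has norm at most $2\Gamma(\Delta+1)/\sqrt{|\mathcal S|}$. Consequently $K(s)(x\otimes I_p)\to0$ in this half-plane.

Since $T_{\mathrm d}=P+T_{\mathrm d}KP$, the functions $(x\otimes I_p)^\top T_{\mathrm d}(x\otimes I_m)$ converge there to $P_0$. They are bounded by $\Gamma$ in all of $\mathbb C_0$, so Montel's theorem implies that $P_0$ is stable. This contradicts A2. ∎

### 3.2. Proof of Theorem 3.1: sufficiency

We need the following result, proved in Appendix A.

**Lemma 3.5.** *Let A1 hold and $1<b<h$. There are $c>0$ and an integer $L$ such that every network in the family contains a rooted forest $\mathcal F$ with these properties:*

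1. *every vertex of the network is within distance $L$ of $\mathcal F\cup\mathcal A$;*
2. *if $v\in\mathcal F$ has no anchor in its generations $0,\dots,j$, then its generation $j$ has at least $cb^j$ vertices.*

**Step 1: the skeleton.** Given $\mathcal F$ and an integer $n\ge1$, assign roles to the vertices as follows.

- A *hub* is a non-anchor vertex of $\mathcal F$ whose depth is a multiple of $n$.
- A hub is *short* if its generations $1,\dots,n$ contain an anchor. It then has one *target*, an anchor from the earliest such generation.
- Any other hub is *long*. Its targets form a nonempty subset of its generation $n$, to be specified. They are hubs themselves.
- The *skeleton* consists of the arcs of $\mathcal F$ on the paths from hubs to their targets, directed towards the targets. The interior vertices of these paths are *relays*. The parent of a relay $v$ is denoted by $\pi(v)$.
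- All remaining non-anchors are *followers*. For a follower $v$, let $\pi(v)$ be a neighbor closer to the set of non-followers.

At most one skeleton arc enters any vertex, and none leaves an anchor or a follower. Every vertex is within distance $L+n-1$ of a hub or an anchor. Therefore, iterating $\pi$ leads to a hub or an anchor in fewer than $L+2n$ steps.

**Lemma 3.6.** *Let $\Psi$ be a complex block matrix supported on the skeleton arcs, with $\|\Psi_{vx}\|\le C$. Suppose that*

$$
\sum_x\|[\Psi^n]_{vx}\|^2\le\tfrac14\quad\text{for every long hub }v. \tag{4}
$$

*Then $\|(I-\Psi)^{-1}\|$ is bounded in terms of $C$, $n$, and $\Delta$ only.*

*Proof.* Let $\sigma_j(v)=\sum_x\|[\Psi^j]_{vx}\|^2$. Paths in a forest are unique, so

$$
\sigma_{i+j}(v)\le\sum_x\|[\Psi^i]_{vx}\|^2\sigma_j(x).
$$

In particular, $\sigma_j\le C_1^j$ with $C_1=\max\{1,\Delta C^2\}$. For $j>n$, $\sigma_j$ vanishes at short hubs and anchors. Induction using (4) thus gives $\sigma_j\le C_1^n4^{1-j/n}$ at all hubs and anchors. All skeleton paths from a given relay reach targets after the same number of steps, which is less than $n$. Hence $\sigma_j\le C_1^{2n}4^{2-j/n}$ everywhere.

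Each block column of $\Psi^j$ has at most one nonzero block, so $\|\Psi^j\|^2\le\max_v\sigma_j(v)$. Summing the Neumann series completes the proof. ∎

**Step 2: labeling the skeleton.** Fix $b$ with $\beta^2<b<h$ and apply Lemma 3.5. Choose $j_0\ge1$ with $cb^{j_0}\ge m$. Since $\gamma_\ell^{2/\ell}\to\beta^2<b$, there are $\ell\ge1$ and $F=g^\ell Q\in\mathbb F_\ell$, with $Q$ stable, such that

$$
m\,\|J\|_\infty^{2j_0+2}\,\|F\|_\infty^2\le\tfrac14cb^{\ell+1}. \tag{5}
$$

Set $n=j_0+\ell+1$. For each long hub, pick distinct vertices $x_1,\dots,x_m$ in its generation $j_0$. Let $\mathcal W_k$ be generation $\ell+1$ of $x_k$, so that $|\mathcal W_k|\ge cb^{\ell+1}$. The targets of the hub are $\mathcal W_1\cup\dots\cup\mathcal W_m$.

Define the $m\times m$ blocks of $\Psi$ along the path from the hub to a vertex of $\mathcal W_k$ to be, in order,

$$
\underbrace{J,\ \dots,\ J}_{j_0},\quad Qe_kc_{\mathrm o}N,\quad\underbrace{c_{\mathrm i}c_{\mathrm o}N,\ \dots,\ c_{\mathrm i}c_{\mathrm o}N}_{\ell-1},\quad\frac{c_{\mathrm i}e_k^\top J}{|\mathcal W_k|}.
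$$

These labels agree on shared arcs. Because $c_{\mathrm o}Nc_{\mathrm i}=g$, their product is

$$
J^{j_0}Fe_ke_k^\top J/|\mathcal W_k| .
$$

The sum of the products over all targets is $J^{j_0}FJ\equiv I$. By (5), the sum of their squared norms is at most $1/4$. On the path from a short hub, label every arc by $J$, so that the product is again congruent to $I$. Lemma 3.6, applied at each $s\in\mathbb C_0$, bounds $\|(I-\Psi)^{-1}\|_\infty$ uniformly over the family.

**Step 3: enforcing relative feedback.** Set $Z_v=I$ at hubs and anchors and $Z_v=0$ at followers. At relays define $Z_v=\sum_x\Psi_{vx}Z_x$ recursively, starting next to the targets. By this definition and Step 2,

$$
Z_v\equiv\sum_x\Psi_{vx}Z_x\quad\text{for all }v\notin\mathcal A. \tag{6}
$$

Let $U$ have the blocks $U_{v,\pi(v)}=(I-Z_v)J$ for relays and followers $v$, and zero blocks elsewhere. Define

$$
\Omega:=(I-\Psi)(I-U).
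$$

By A1, all blocks of $\Psi$, $U$, and $\Omega$ come from a finite list of stable functions that is independent of the network. Since $U^{L+2n}=0$, the inverse $\Omega^{-1}$ is stable and uniformly bounded.

The product $\Psi U$ is block diagonal. Indeed, if $\Psi_{vx}U_{xv'}\ne0$, then $x$ is a relay and $v'=\pi(x)=v$. The off-diagonal blocks of $\Omega$ therefore vanish between non-neighbors, and between neighbors they have the form

$$
\Omega_{vx}=-R_{vx}N,\qquad R_{vx}\in H_\infty .
$$

The $v$th block row of $I-U$ sums to $I-(I-Z_v)J\equiv Z_v$. Together with (6), this gives

$$
\sum_x\Omega_{vx}=D_vM,\qquad D_v\in H_\infty,\qquad v\notin\mathcal A .
$$

At an anchor, the block row of $\Omega$ is that of the identity matrix.

**Step 4: the controller.** Use the control law

$$
D_vu_v=\sum_{x\sim v}R_{vx}(y_x-y_v)\quad(v\notin\mathcal A),\qquad Xu_v=-Yy_v\quad(v\in\mathcal A). \tag{7}
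$$

Write it as $Du=Ry$, with $D$ block diagonal and $D_v=X$ at anchors. Each $D_vM-I$ is a stable multiple of $N=P_0M$ and is thus strictly proper. Hence $D_v^{-1}=M(D_vM)^{-1}$ is proper, and (7) has the form (1). Its coefficients come from a finite list.

Step 3 and the identity $XM+YN=I$ show that $D\mathbf M-R\mathbf N=\Omega$. Writing $u+d_u=\mathbf M\xi$ and $y=\mathbf N\xi+d_y$, we find

$$
\xi=\Omega^{-1}(Dd_u+Rd_y).
$$

As $\Omega^{-1}$, $D$, and $R$ are stable and uniformly bounded, so is $T_4$. ∎

### 3.3. Symmetric coupling

The controller (7) treats the two ends of an edge differently. The next result, proved in Appendix B, removes this asymmetry at the price of replacing $\beta$ by $\gamma_1$.

**Theorem 3.7.** *Let A1 and A2 hold and let $P_0$ be SISO. If $h>\gamma_1^2$, then the family is uniformly stabilizable by symmetric controllers. In particular, if $\gamma_1=\beta$, then $h>\beta^2$ is necessary and sufficient for symmetric controllers too.*

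**Remark 2.** Theorem 3.7 concerns $T_4$, in which $K$ is regarded as a single system. The edge controllers constructed in its proof share a possibly unstable factor, and realizing a separate copy of that factor on every edge may create hidden modes. This issue does not arise for (7), where a disturbance added to any agent's controller equation enters through the stable $\Omega^{-1}$.

## 4. Rational agents with delay

Let $P_0(s)=\mathrm e^{-\tau s}P_{\mathrm r}(s)$, where $\tau\ge0$ and $P_{\mathrm r}$ is real rational, proper, and unstable. If $\tau=0$, assume that $P_{\mathrm r}$ is strictly proper. Then A2 and A3 hold, with a rational $M$ and with $g=\mathrm e^{-\tau s}g_{\mathrm r}$ for a rational $g_{\mathrm r}$. The zeros of $g_{\mathrm r}$ in $\bar{\mathbb C}_0$ are the *blocking zeros* there, the points at which the whole matrix $P_{\mathrm r}$ vanishes.

Let $z_k$ be the blocking zeros in $\mathbb C_0$, counted with multiplicity, and set

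$$
\Theta(s):=\mathrm e^{-\tau s}\prod_k\frac{s-z_k}{s+\bar z_k}.
$$

The following formula is proved in §4.2.

**Proposition 4.1.** *For these agents,*

$$
\beta=\max_\lambda\frac1{|\Theta(\lambda)|}=\max_\lambda\ \mathrm e^{\tau\operatorname{Re}\lambda}\prod_k\left|\frac{\lambda+\bar z_k}{\lambda-z_k}\right|,
$$

*where $\lambda$ ranges over the poles of $P_{\mathrm r}$ in $\bar{\mathbb C}_0$. Moreover, $\gamma_1=\beta$ if there is exactly one such pole, counted with multiplicity, or if $\Theta=1$.*

Thus only the worst pole matters. The number of unstable poles, their multiplicities, and their directions do not affect the threshold.

**Example 1.** For the trees of §1.1 we have $h=q$. Indeed, generations $r$ of distinct vertices are disjoint, so $h_r\ge q^r$, while the root gives $h_r\le2q^r$. The agents $\mathrm e^{-\tau s}/(s-\alpha)^k$ can therefore be uniformly stabilized if and only if

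$$
2\alpha\tau<\ln q,
$$

whatever $k$ is. In contrast, $\gamma_1\to\infty$ as $k\to\infty$. To see this, note that any $F\in\mathbb F_1$ with $\|F\|_\infty\le C$ satisfies, for real $s>0$,

$$
1\le|F(s)|+|1-F(s)|\le C\mathrm e^{-\tau s}+(1+C)\left|\frac{s-\alpha}{s+\alpha}\right|^k .
$$

This fails if we first take $s$ large and then $k$ large.

**Example 2.** Suppose that the graphs form an expander family, that $|B_1(\mathcal S)|\ge q|\mathcal S|$ whenever $|\mathcal S|\le\epsilon\nu$, and that $|\mathcal A|\ge\epsilon'\nu$, for fixed $\epsilon,\epsilon'>0$. In expanders, two sets of linear size are at bounded distance. So for some $r_0$, at most $\epsilon\nu$ vertices are at distance $r_0$ or more from $\mathcal A$. It follows that $h_r\ge q^{r-r_0}$ and $h\ge q$.

For $\Delta\ge3$ and every $q<\Delta-1$, random $\Delta$-regular graphs satisfy these graph hypotheses with high probability (Hoory et al., 2006, §4.6). On such graphs, any fixed positive fraction of anchors, placed arbitrarily, suffices when $\Delta-1>\beta^2$. On lattices, by Corollary 3.2, no fraction below one gives such a guarantee.

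**Example 3.** The agent $P_1(s)=(s-z)/(s^2-1)$, with $0<z\ne1$, has $\beta=|z+1|/|z-1|$, which can be arbitrarily large. The agent $\operatorname{diag}\{P_1(s),1/(s+1)\}$ has no blocking zero, so its index is $1$. The second channel is stable and dynamically decoupled from the first, yet it lowers the threshold to $h>1$. In the design of §3.2 the relays use that channel to pass signals.

### 4.1. Nonlinear and time-varying controllers

The part of the threshold caused by the delay applies to all causal controllers. The proof uses a finite propagation speed argument of the kind applied to strings by Farnam and Sarlette (2018).

**Theorem 4.2.** *Let $P_0$ be as above with $\tau>0$, and let $\alpha\ge0$ be the largest real part of its poles. Let each non-anchor apply a causal function of its relative measurements, and each anchor a causal function of $y$, all mapping zero to zero. If $\|y\|_2\le\Gamma\|d_u\|_2$ throughout the family, for $d_y=0$ and zero initial conditions, then $h>\mathrm e^{2\alpha\tau}$.*

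*Consequently, under A1 and in the absence of blocking zeros in $\mathbb C_0$, such controllers exist if and only if the family is uniformly stabilizable by LTI controllers.*

*Proof.* Take a minimal realization of $P_{\mathrm r}$. Choose an input $d_0$, supported on $[0,\tau]$, that steers its state to a vector not annihilated by a left eigenvector whose eigenvalue has real part $\alpha$. By observability, $y_0=P_0d_0$ satisfies

$$
\int_{(k+1)\tau}^{(k+2)\tau}\|y_0(t)\|^2\,\mathrm dt\ge c_0\,\mathrm e^{2\alpha\tau k},\qquad k\ge1,
$$

for some $c_0>0$.

Let $\operatorname{dist}(\mathcal S,\mathcal A)\ge r$, write $B_j=B_j(\mathcal S)$, and apply $d_u=\mathbb 1_{B_r}\otimes d_0$. We claim that $y_i=y_0$ on $[0,(k+2)\tau]$ for $i\in B_{r-k}$ and $0\le k\le r$. For $k=0$ this holds because $y$, and hence $u$, vanishes on $[0,\tau]$. If it holds for $k-1$, then each $i\in B_{r-k}$ is a non-anchor whose relative measurements vanish on $[0,(k+1)\tau]$. Its control vanishes there too, and the delay gives the claim for $k$.

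Summing over disjoint time intervals yields

$$
c_0\sum_{k=1}^r\mathrm e^{2\alpha\tau k}|B_{r-k}|\le\|y\|_2^2\le\Gamma^2\|d_0\|_2^2\,|B_r| .
$$

Lemma 3.4 gives $h>\mathrm e^{2\alpha\tau}$. The last assertion follows from Proposition 4.1 and Theorem 3.1. ∎

### 4.2. Proof of Proposition 4.1

If $F\in\mathbb F_n$, then $F/\Theta^n$ is stable and has the same norm as $F$. At a pole $\lambda\in\mathbb C_0$, the matrix $F(\lambda)$ acts as the identity on $\ker M(\lambda)\ne\{0\}$. Hence $\gamma_n\ge|\Theta(\lambda)|^{-n}$. For an imaginary pole this inequality is just $\gamma_n\ge1$.

For the converse, let $\mathrm j\omega_k$ be the imaginary zeros of $g_{\mathrm r}$, with multiplicity, and let $d$ be its relative degree. For $\epsilon>0$, the function

$$
g_\epsilon(s):=\frac{\Theta(s)}{(1+\epsilon s)^d}\prod_k\frac{s-\mathrm j\omega_k}{s-\mathrm j\omega_k+\epsilon}
$$

is divisible by $g$ and has norm at most $1$. By coprimeness, no unstable pole is a blocking zero. So $g_\epsilon$ does not vanish at these poles, and $g_\epsilon\to\Theta$ uniformly near them as $\epsilon\to0$.

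Let $\det M$ have $\kappa$ zeros in $\bar{\mathbb C}_0$, counted with multiplicity. These are the unstable poles. Among polynomials of degree below $\kappa$ divided by $(s+1)^{\kappa-1}$, let $q_n$ be the unique function that interpolates $g_\epsilon^{-n}$ at these zeros, with multiplicities. It is real, by conjugate symmetry, and depends linearly on the interpolation data. Therefore

$$
\|q_n\|_\infty\le C_\epsilon n^\kappa\max_\lambda|g_\epsilon(\lambda)|^{-n}.
$$

Since $\det M$ is rational and nonzero at infinity, it divides $1-g_\epsilon^nq_n$. Thus $g_\epsilon^nq_nI\in\mathbb F_n$. Taking $n$th roots, letting $n\to\infty$, and then letting $\epsilon\to0$ proves the formula.

Finally, take $n=1$. If $\kappa=1$, then $q_1=1/g_\epsilon(\lambda)$. If $\Theta=1$, then $q_1\to1$ in norm as $\epsilon\to0$. In both cases $\gamma_1\le\beta$. ∎

## 5. Concluding remarks

For identical agents satisfying A2 and A3, on graphs of bounded degree, the inequality $h>\beta^2$ decides whether a placement of anchors permits internal stability with a uniform gain. It has a simple reading. Information from an anchor reaches an agent only through the dynamics of other agents, at an asymptotic cost of a factor $\beta$ per step. Averaging over a growing set of agents recovers a factor $\sqrt h$ per step.

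Three matters remain open. For symmetric coupling of SISO agents, the range $\beta^2<h\le\gamma_1^2$ is undecided. Heterogeneous agents are not covered. Finally, the design uses knowledge of the graph, and its gain, although uniform, may be very large. The optimal gain above the threshold is not determined here.

## Appendix A. Forests with nearly optimal growth

This appendix proves Lemma 3.5. Its closest antecedent is the theorem of Benjamini and Schramm (1997) that a graph with a positive Cheeger constant contains a tree with a positive Cheeger constant, whose proof also starts from a flow. Here the forest must come close to every vertex and must nearly preserve the exponential rate.

We use the Lovász local lemma in the following form (Alon and Spencer, 2016, Ch. 5). Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but $d$ others. If $\mathrm ep(d+1)\le1$, then with positive probability none of them occurs.

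Fix $b<b_1<a<h$. All constants below are independent of the network.

**Step 1: an acyclic flow.** For a nonnegative function $f$ on ordered pairs of neighbors, write

$$
\operatorname{out}(v)=\sum_xf(v,x),\qquad\operatorname{in}(v)=\sum_xf(x,v).
$$

Choose an integer $t$ and a finite $\eta$ with $a^t<\eta\le h_t$. Every set $\mathcal S$ at distance at least $t$ from $\mathcal A$ has $|B_t(\mathcal S)|\ge\eta|\mathcal S|$. By the max-flow min-cut theorem, each vertex at distance at least $t$ from $\mathcal A$ can therefore distribute a unit mass over its ball of radius $t$, so that no vertex receives more than $1/\eta$ in total. Let each remaining non-anchor send a unit mass to a nearest anchor.

Route each piece of mass $\omega$ along a shortest path $x_0,\dots,x_j$, adding $\omega a^i$ to $f(x_i,x_{i+1})$. This contributes $\omega$ to $\operatorname{out}-a\operatorname{in}$ at $x_0$, contributes $-\omega a^j$ at $x_j$, and contributes nothing elsewhere. The resulting $f$ is uniformly bounded, and

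$$
\operatorname{out}(v)-a\operatorname{in}(v)\ge1-a^t/\eta>0\quad\text{for }v\notin\mathcal A .
$$

Rescale $f$ to make this lower bound equal to $1$. Subtracting a constant along a directed cycle can only increase $\operatorname{out}-a\operatorname{in}$, so we may assume that the support of $f$ is acyclic.

Attach to each anchor an auxiliary infinite tree, rooted at it, in which every vertex has $\lceil a\rceil+1$ children. Put the same sufficiently large flow on all new arcs, directed away from the anchors. At every vertex of the extended graph we then have

$$
1+a\operatorname{in}(v)\le\mu_v:=\operatorname{out}(v)\le C .
$$

Enlarge $C$ so that balls of radius $k\ge1$ in this graph have at most $C^k$ vertices. Enumerate the vertices, the original ones first, so that every arc with positive flow goes forward.

**Step 2: a random forest.** Let each vertex $x$ independently choose the parent $v$ with probability $af(v,x)/\mu_x$, and no parent with the remaining probability. The result is a rooted forest. Let $\mathcal Z_j(v)$ be generation $j$ of $v$, and set

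$$
W_j(v):=\sum_{x\in\mathcal Z_j(v)}\mu_x .
$$

Fix $v$ and reveal the choices in the order of the enumeration. Let $\chi_x$ be the indicator of $x\in\mathcal Z_{j+1}(v)$. Its conditional expectation just before $x$ chooses is

$$
\bar\chi_x=\frac a{\mu_x}\sum_{x'\in\mathcal Z_j(v)}f(x',x).
$$

Hence $W_{j+1}-aW_j=\sum_x\mu_x(\chi_x-\bar\chi_x)$ is a finite sum of martingale differences. It follows that

$$
\mathbb EW_j=a^j\mu_v,\qquad\mathbb E(W_{j+1}-aW_j)^2\le C\,\mathbb EW_{j+1}\le C^2a^{j+1}.
$$

By the triangle inequality, $a^{-k}W_k$ has $L^2$ norm at most $C/(1-a^{-1/2})$.

For an integer $k$ to be chosen, call $v$ *fertile* if $W_k(v)\ge a^k/2$. The Paley–Zygmund inequality gives

$$
\mathbb P(v\text{ is fertile})\ge p_0:=\frac{(1-a^{-1/2})^2}{4C^2},
$$

independently of $k$.

**Step 3: a concentration bound.** Let each $\xi_x\in[0,1]$ be determined by the choices of the vertices in $B_r(x)$ that come after $x$, where $r\ge1$. Let $\mathcal R$ be a random subset of a fixed finite set, such that the event $x\in\mathcal R$ is determined by the choices up to and including $x$. We claim that, for $A,\epsilon>0$,

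$$
\mathbb P\Bigl(|\mathcal R|\ge A,\ \sum_{x\in\mathcal R}(\xi_x-\mathbb E\xi_x)\le-\epsilon|\mathcal R|\Bigr)\le\exp\Bigl(-\frac{\epsilon^2A}{2C^{2r}}\Bigr). \tag{8}
$$

Expand each $\xi_x-\mathbb E\xi_x$ into its martingale increments. These have modulus at most $1$ and occur only at vertices of $B_r(x)$ after $x$, when it is already known whether $x\in\mathcal R$. The sum in (8) is therefore a sum of martingale differences $\zeta_z$ with $|\zeta_z|\le\sigma_z$, where $\sigma_z$ counts the vertices of $\mathcal R\cap B_r(z)$ preceding $z$.

The number $\sigma_z$ is known before $z$ chooses, and $\sum_z\sigma_z^2\le C^{2r}|\mathcal R|$. Hoeffding's lemma, applied conditionally at each step, gives

$$
\mathbb E\exp\Bigl(-\theta\sum_z\zeta_z-\frac{\theta^2}2\sum_z\sigma_z^2\Bigr)\le1 .
$$

Markov's inequality with $\theta=\epsilon/C^{2r}$ proves (8).

**Step 4: excluding local failures.** Fix an integer $\kappa\ge2$ with $b_1^{\kappa-1}\ge C^2$ and put $L=\kappa k$. Call $v$ *bad* if one of the following holds:

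- (a) for some $k\le j<L$, we have $W_j(v)\ge b_1^k/2$ and $W_{j+1}(v)<b_1W_j(v)$;
- (b) $|\mathcal Z_L(v)|\ge b_1^L/(2C)$, but less than a fraction $p_0/2$ of $\mathcal Z_L(v)$ is fertile;
- (c) $B_L(v)$ contains no fertile vertex.

For (a), apply (8) with

$$
r=1,\quad\xi_x=W_1(x)/C^2,\quad\mathcal R=\mathcal Z_j(v),\quad A=b_1^k/(2C),\quad\epsilon=(a-b_1)/C^2 .
$$

For (b) and (c), let $\xi_x$ be the indicator of fertility and take $r=k$, $A=b_1^L/(2C)$, and $\epsilon=p_0/2$. Use $\mathcal R=\mathcal Z_L(v)$ and $\mathcal R=B_L(v)$, respectively. In the latter case $|B_L(v)|\ge\mathbb EW_L(v)/C\ge A$.

Since $b_1^L/C^{2k}\ge b_1^k$, we obtain

$$
\mathbb P(v\text{ is bad})\le(L+2)\exp(-c_1b_1^k),
$$

with $c_1>0$ independent of $k$. This event depends only on the choices in $B_{L+k}(v)$, so it is mutually independent of all but $C^{2(L+k)}$ such events. The probability decays doubly exponentially in $k$, while this number grows only exponentially.

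Fix $k$ so large that the local lemma applies and that $p_0b_1^L/(4C)\ge b^L$. Every finite set of bad events can then be avoided. Each vertex has finitely many choices, so by compactness there is an outcome with no bad vertex.

**Step 5: pruning.** In this outcome, the failure of (a) implies $W_L(v)\ge b_1^L/2$ for every fertile $v$. By the failure of (b), every fertile vertex has at least $b^L$ fertile vertices in its generation $L$. By the failure of (c), every vertex is within distance $L$ of a fertile one.

Keep the vertices that have a fertile vertex in one of their generations $0,\dots,L$. Let $v$ be kept, with a fertile vertex in its generation $i\le L$. For every $l\ge0$, generation $i+lL$ of $v$ contains at least $b^{lL}$ fertile vertices. The paths to them are kept, and each of these paths extends indefinitely through kept vertices. Hence, in the kept forest, generation $j$ of $v$ has at least $b^{j-2L}$ vertices for every $j$.

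Finally, delete the auxiliary vertices and call the remaining forest $\mathcal F$. Every path from an original vertex to an auxiliary one passes through an anchor. Both assertions of Lemma 3.5 follow, with $c=b^{-2L}$. ∎

## Appendix B. Symmetric controllers

We prove the first assertion of Theorem 3.7. The second then follows from Theorem 3.1.

Choose $\rho>1$ and $b$ with $\gamma_1^2<\rho^2<b<h$, and $F\in\mathbb F_1$ with $\|F\|_\infty<\rho$. Apply Lemma 3.5 and take $n$ with $4\rho^{2n}\le cb^n$. Build the skeleton of §3.2, letting the targets of a long hub be its entire generation $n$. Extend $\pi$ to the targets by their parents in $\mathcal F$. Then $\pi$ defines a rooted spanning forest of the network.

For a skeleton arc $(v,x)$, consider the paths from its hub to the targets of that hub. Let $\phi_x$ be the fraction of those passing through $v$ that continue to $x$. These fractions sum to $1$ over the arcs leaving any hub or relay. Their product from a hub to a target is the reciprocal of the number of its targets.

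Define $n_v=1+\sum_xn_x$, summing over the followers $x$ with $\pi(x)=v$. These integers are uniformly bounded. Order those followers as $x_1,x_2,\dots$ and set $k_{x_j}=1+\sum_{i<j}n_{x_i}$. For a complex variable $w$, let

$$
\eta_v=\begin{cases}n_v^w&v\text{ a follower},\\ n_v^w/(1-w)&\text{otherwise},\end{cases}
\qquad
t_x=\begin{cases}\bigl((k_x+n_x)^w-k_x^w\bigr)/n_x^w&x\text{ a follower},\\ \phi_x\,w\,(n_{\pi(x)}/n_x)^w&x\text{ a relay or target},\\ 0&x\text{ a root}.\end{cases}
$$

The sum of $t_x\eta_x$ over the follower children of $v$ telescopes to $n_v^w-1$. The sum over the skeleton children of a hub or relay $v$ is $w\eta_v$. Therefore

$$
\eta_v-\sum_{x:\,\pi(x)=v}t_x\eta_x=\begin{cases}1&v\notin\mathcal A,\\1+w\eta_v&v\in\mathcal A.\end{cases} \tag{9}
$$

Let $\Xi$ have the entries $\Xi_{\pi(x),x}=t_x$ and zeros elsewhere, let $\Lambda=\operatorname{diag}\{\eta_v/(1-t_v)\}$, and define

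$$
\mathcal L(w):=(I-\Xi)\Lambda(I-\Xi)^\top-I .
$$

This matrix is symmetric. Since $\Xi\Lambda\Xi^\top$ is diagonal, its off-diagonal entries are supported on the edges of the forest. By (9), its rows sum to zero at non-anchors. Hence

$$
K:=-\mathcal L(F)/P_0
$$

is a symmetric diffusive controller. It is proper because $\mathcal L$ is holomorphic near $0$ with $\mathcal L(0)=0$, the function $F$ is strictly proper, and $F/P_0$ is stable.

It remains to bound

$$
\Sigma(w):=(I+\mathcal L(w))^{-1}=(I-\Xi)^{-\top}\Lambda^{-1}(I-\Xi)^{-1},
$$

which is an entire function. Split $\Xi=\Xi_{\mathrm f}+\Xi_{\mathrm s}$ into its follower and skeleton parts. No skeleton arc leaves a follower, so $\Xi_{\mathrm f}\Xi_{\mathrm s}=0$ and

$$
I-\Xi=(I-\Xi_{\mathrm f})(I-\Xi_{\mathrm s}).
$$

For $|w|\le\rho$, the matrix $\Xi_{\mathrm f}$ is uniformly bounded and $\Xi_{\mathrm f}^{L+n}=0$. The matrix $\Xi_{\mathrm s}$ is similar, through $\operatorname{diag}\{n_v^w\}$, to the matrix with labels $\phi_xw$ on the skeleton arcs. The similarity and its inverse are uniformly bounded. These labels satisfy (4), because $\rho^{2n}/(cb^n)\le1/4$. Lemma 3.6 thus bounds $(I-\Xi)^{-1}$ uniformly on $|w|\le\rho$. The entries of $\Lambda^{-1}$ come from a finite list of entire functions, so $\Sigma$ is uniformly bounded there as well.

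We have $\Sigma(0)=I$. Also $\Sigma(1)=0$, since at $w=1$ we have $t_v=1$ at followers and $1/\eta_v=0$ at all other vertices. As $\rho>1$, the maximum principle bounds

$$
\Sigma_0(w):=\frac{\Sigma(w)-I}w\qquad\text{and}\qquad\Sigma_1(w):=\frac{\Sigma(w)}{1-w}
$$

uniformly on $|w|\le\rho$. The closed-loop maps are

$$
S=\Sigma(F),\quad T=S-I,\quad T_{\mathrm c}=\Sigma_0(F)\,\frac F{P_0},\quad T_{\mathrm d}=\Sigma_1(F)\,(1-F)P_0 .
$$

Both $F/P_0$ and $(1-F)P_0$ are stable, because $F\in\mathbb F_1$. Hence $T_4$ is stable and uniformly bounded. ∎
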